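\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\e{\varepsilon}
\def\im{\operatorname{Im}}
\def\re{\operatorname{Re}}
\def\qed{\hfill$\blacksquare$\medskip}

\title{Generalized $\beta$-Gaussian Ensemble:\\ rate of convergence and free energy, uniformly in the charge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fix $\beta>0$ and consider the $\beta$-ensemble of $n$ points with weight $|\lambda|^{2\mu}e^{-n\lambda^2}$. For all $n\ge1$ and $\mu\ge0$, the Kolmogorov distance from the mean eigenvalue distribution to the equilibrium measure of parameter $\mu/n$ lies between two positive multiples of $1/n$, with constants depending only on $\beta$. For $\mu\ge1$ we compute the logarithm of the partition function explicitly, up to an error $O(1/n+1/\mu)$. As $\mu\to\infty$ we expand the partition function to all orders in $1/\mu$, uniformly in $n$. No relation between $\mu$ and $n$ is assumed.
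\end{abstract}

\section{Introduction}
The Gaussian $\beta$-ensemble extends the eigenvalue laws of the GOE, GUE and GSE to every $\beta>0$, and its density of eigenvalues tends to the semicircle law. A fixed charge at the origin turns it into the generalized ensemble
\begin{equation}\label{model}
\P_{n,\mu}(d\lambda)=\frac1{A_n(\mu)}\,e^{-n\sum_j\lambda_j^2}\prod_{j=1}^n|\lambda_j|^{2\mu}\prod_{j<l}|\lambda_j-\lambda_l|^\beta\,d\lambda,\qquad \mu\ge0 .
\end{equation}
Let $\nu_n$ be the law of $\lambda_1$. Bouali \cite[Theorem 4.1]{B} proved that, if $\mu/n\to c$, then $\nu_n$ converges weakly to an explicit equilibrium measure $\nu_{\beta,c}$, carried by two intervals when $c>0$. He also computed its energy $E^*_{\beta,c}=-\lim n^{-2}\log A_n(\mu)$.

Finer results are known in particular regimes. When $c=\mu/n>0$ is fixed, \eqref{model} is a regular two-cut model. For such models Shcherbina \cite{S} expanded the free energy up to $o(1)$, and Borot and Guionnet \cite{BG} to all orders, confirming the theta function predicted in \cite{BDE}; see also \cite{CGM} for $\beta=2$. These expansions need the cuts to stay separated and of positive length, which fails as $c\to0$ or $c\to\infty$. When $\mu$ is fixed, $A_n(\mu)/A_n(0)$ is a Fisher--Hartwig average, treated in \cite{Kr} for $\beta=2$ and in \cite{SF} for integer $\mu$. Exact formulas exist for $\beta=2$ (see \cite{B}) and $\beta=1$ \cite{BLC}. As for $\nu_n$, the Kolmogorov rate $O(1/n)$ is known for Wigner matrices \cite{GT}, which covers $\mu=0$ for the GOE and GUE. For general $\beta$ and a fixed regular potential, the rigidity estimates of \cite{BMP} (one cut) and \cite{Li} (several cuts, in the bulk) lose a logarithm or a small power of $n$.

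In this work $\beta>0$ is fixed and arbitrary, $c=\mu/n$, and all constants are independent of both $n$ and $\mu$. Theorem \ref{main} gives the following.
\begin{itemize}
\item For all $n\ge1$ and $\mu\ge0$, the Kolmogorov distance between $\nu_n$ and $\nu_{\beta,c}$ is of exact order $1/n$.
\item For $\mu\ge1$, an explicit formula gives $\log A_n(\mu)$, constant term included, with error $O(1/n+1/\mu)$. With the same error, the number of positive eigenvalues has a discrete Gaussian law.
\item For large $\mu$, $A_n(\mu)$ has an expansion to all orders in $1/\mu$, uniformly in $n\ge1$.
\end{itemize}
So one expansion covers the closing gap $1\ll\mu\ll n$, the regular regime $\mu\asymp n$, and the regime $\mu\gg n$. For bounded $\mu$ our formula determines $A_n(\mu)$ only up to a bounded factor. We do not compute the Fisher--Hartwig constant.

We use loop equations, as in \cite{J}. The idea of deducing moment bounds from them comes from \cite{BMP}. The scheme of fixing the filling fractions, expanding, and then summing comes from \cite{BG,S}, and its formal version is \cite{CE}. The passage from Cauchy transforms to counting functions follows Pleijel \cite{P}. Uniformity comes from two features of this model. Its loop equation contains a single extra unknown, the trace, which we bound for every filling fraction. Moreover, both the filling fraction and the free energy can be read on the imaginary axis, where the small parameter is $1/\mu$ for every $n$.

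Sections 2 and 3 collect what we need on potentials and on the ensemble with a fixed number of positive points. Section 4 states Theorem \ref{main}, then estimates the Cauchy transform and the partition function of that conditioned ensemble. Section 5 proves the theorem.

Throughout, $\theta=\beta/2$. The letters $C,\e$ denote positive constants that depend only on $\beta$ and on the orders of the derivatives, moments or expansions under discussion. The same holds for the constants in $O$ and $\asymp$.

\section{Logarithmic potential}
We work with the points $x_j=\sqrt{2n}\,\lambda_j$, and assume $\mu>0$ unless stated otherwise. Define $0<a<b$ and the functions $u,r$ by
$$ab=2\mu,\quad b-a=2\sqrt{\theta n},\qquad u(z)=z-\frac{2\mu}z,\qquad r(t)=\sqrt{(t^2+a^2)(t^2+b^2)}.$$
Then $b^2\asymp n+\mu$, $b\ge2\sqrt\theta$ and $r(t)\ge b|t|$. The image of $n\nu_{\beta,c}$ under $\lambda\mapsto\sqrt{2n}\,\lambda$ is
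$$\sigma(dx)=\frac{\sqrt{(4\theta n-u(x)^2)_+}}{2\pi\theta}\,dx=\frac{\sqrt{(x^2-a^2)(b^2-x^2)}}{2\pi\theta|x|}\,1_{a\le|x|\le b}\,dx .$$
For $\mu=0$ we take $a=0$. For $\im z>0$ the Cauchy transform of $\sigma$ is \cite[Section 4.2]{B}
$$m(z)=\int\frac{\sigma(dx)}{z-x}=\frac{u-y}{2\theta},\qquad y=\sqrt{z-a^2/z}\,\sqrt{z-b^2/z},\qquad y^2=u^2-4\theta n .$$
The functions $\im u$, $\im y$ and $-\im m$ are positive and harmonic there. By Harnack's inequality they vary by bounded factors on each disc of centre $z$ and radius $\frac12\im z$. For $t>0$,
\begin{equation}\label{axis}
y(it)=\frac{ir(t)}t,\qquad m(it)=\frac{-2int}{r(t)+t^2+2\mu},\qquad\int\frac{\sigma(dx)}{x^2+t^2}\le\frac{2n}{r(t)} .
\end{equation}
From $yy'=uu'$ we get
\begin{equation}\label{prim}
2\theta m'/y=\big(\log(u+y)-\log y\big)'.
\end{equation}
Finally put
$$h(x)=\tfrac12x^2\log x-\tfrac34x^2,\qquad\Phi=\frac{h(\theta n+2\mu)-h(2\mu)-h(\theta n)}{2\theta}.$$

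\begin{lemma}\label{pot}
Let $\eta=\im z>0$.\\
{\rm(i)} $|z|^2\im y\ge\eta\,r(|z|)$ and $2\theta|\im m|\le\im y$.\\
{\rm(ii)} If $a\le|z|\le b$, then $|y|\le\sqrt2\im y$. Also $|y(xe^{i\phi})|$ increases with $\phi\in[0,\pi/2]$.\\
{\rm(iii)} $\int\log x^2\,\sigma(dx)=\partial_\mu\Phi$.
\end{lemma}
{\bf Proof.} Let $y_1=z-a^2/z$ and $y_2=z-b^2/z$. Log-concavity of the sine gives $(\im y)^2\ge\im y_1\im y_2$, which is the first claim of (i). The second follows from $\im u>0$. If $a\le|z|\le b$, then $\re y_1\re y_2\le0$, so $\pi/4\le\arg y\le3\pi/4$. Also $|y_1(xe^{i\phi})|^2=(x-a^2/x)^2+4a^2\sin^2\phi$, and likewise for $y_2$. This proves (ii).

For (iii), treat $n$ as a real parameter. The image of $\partial_n\sigma$ under $x\mapsto x^2$ is the arcsine law on $[a^2,b^2]$, whose logarithmic mean is $2\log\frac{a+b}2=\log(\theta n+2\mu)$. Integrate in $n$ and use $h''=\log$.\qed

\begin{lemma}\label{poly}
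Let $Q\neq0$ be a real polynomial with real zeros, and let $z=x+i\ell$, $\ell>0$. For $|\xi|\le1$,
$$\log|Q(x+\ell\xi)|=\log|Q(z)|+\xi\ell\re\frac{Q'}Q(z)+\mathcal E(\xi),\qquad\sup\mathcal E+\int_{-1}^1|\mathcal E|\le C\ell\Big|\im\frac{Q'}Q(z)\Big|.$$
\end{lemma}
{\bf Proof.} A zero $x+\ell w$ contributes $1/(1+w^2)$ to $\ell|\im Q'/Q|$, and $\log\frac{|\xi-w|}{\sqrt{1+w^2}}+\frac{\xi w}{1+w^2}$ to $\mathcal E$. The latter is $O(w^{-2})$ for $|w|\ge2$. For $|w|\le2$ it is uniformly bounded above and uniformly bounded in $L^1$.\qed

\section{Fixed number of positive eigenvalues: some basic results}
The points $x_j$ have density $Z^{-1}e^{-\sum x_j^2/2}\prod|x_j|^{2\mu}\prod_{j<l}|x_j-x_l|^\beta$, where $Z=Z(\mu)$ satisfies $Z(\mu)/Z(0)=(2n)^{n\mu}A_n(\mu)/A_n(0)$. Mehta's integral \cite{F} gives
$$Z(0)=n!\,G_n,\qquad G_l=(2\pi)^{l/2}\prod_{j=1}^l\frac{\Gamma(j\theta)}{\Gamma(\theta)} .$$
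The \emph{index} $\sum_j\operatorname{sgn}x_j$ takes its values in $I_n=\{-n,-n+2,\dots,n\}$. Let $d_0\in\{0,1\}$ have the parity of $n$. For $d\in I_n$ put $n_\pm=(n\pm d)/2$, and let $Z_d$ be the part of $Z$ on which the index is $d$. Write $\P_d,\E_d$ for the conditioned law and expectation. Norms $\|\cdot\|_p$ refer to $\P_d$. Set
$$s(z)=\sum_j\frac1{z-x_j},\qquad\delta=s-m,\qquad\tau=\sum_jx_j .$$

If a density is the standard Gaussian density times a log-concave function, then the centred absolute moments of order $p\ge1$ of any linear form are at most the Gaussian ones \cite[Theorem 5.1]{BL}. The ordered points under $\P_d$ have such a density, so
\begin{equation}\label{BL}
\|\tau-\E_d\tau\|_p\le\sqrt{pn}\qquad(p\ge2).
\end{equation}

\begin{proposition}\label{loop}
Let $z\notin\R$, and let $F$ be smooth and bounded, with bounded gradient. Then $\E_d[\mathcal A(z)F]=-\E_d[D_zF]$, where
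$$\mathcal A(z)=z\big(\theta s^2-us+n+(\theta-1)s'\big)+\tau,\qquad D_z=\sum_j\frac{x_j}{z-x_j}\,\partial_{x_j}.$$
\end{proposition}
{\bf Proof.} Integrate by parts along $v(x)=x/(z-x)$. The density vanishes on the hyperplanes $x_j=0$ and $x_j=x_l$ and has an integrable gradient, so there is no boundary term. We obtain the identity with
$$\mathcal A=\sum_j\big(v'(x_j)-u(x_j)v(x_j)\big)+\theta\sum_{j\ne l}\frac{v(x_j)-v(x_l)}{x_j-x_l}=\big(-zs'-zus+nz+\tau\big)+\theta z(s^2+s').\quad\blacksquare$$

For continuous positive weights, Nikeghbali \cite{N} proves a stronger form of the next statement: the generating polynomial has real zeros. We give a direct proof for our weight. The device of shifting before applying the four functions theorem is also used in \cite{KL}.

\begin{proposition}\label{lc}
We have $Z_{-d}=Z_d$ and $Z_{d-2}Z_{d+2}\le Z_d^2$. Hence, if $Z_D\le e^{-\e D}Z_{d_0}$ for some $D>d_0$ in $I_n$, then $Z_d\le e^{-\e|d|}Z_{d_0}$ for all $|d|\ge D$.
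\end{proposition}
{\bf Proof.} The symmetry is clear. Put $x_j=\tan\phi_j$. The integrand for ordered angles becomes $f(\phi)=\prod_jw(\phi_j)\prod_{j<l}g(\phi_l-\phi_j)$, where $w$ is $\pi$-periodic and $g=1_{]0,\pi[}\sin^\beta$. Since $g$ is log-concave, $f(\phi)f(\phi')\le f(\phi\vee\phi')f(\phi\wedge\phi')$ on $\R^n$. Also $f$ is invariant under $\phi\mapsto(\phi_2,\dots,\phi_n,\phi_1+\pi)$. Let $T_l=\,]l\pi/2,(l+1)\pi/2[$. It follows that $f$ has integral $Z_{2j-n}/n!$ on each of
$$B_j=T_0^j\times T_1^{n-j}\qquad\text{and}\qquad B'_j=T_0^{j-1}\times T_1^{n-j}\times T_2 .$$
If $\phi\in B_{j-1}$ and $\phi'\in B'_{j+1}$, then $\phi\wedge\phi'\in B_j$ and $\phi\vee\phi'\in B'_j$. The four functions theorem \cite[Theorem 2.1]{KR} says that for nonnegative functions on $\R^n$, the inequality $f_1(\phi)f_2(\phi')\le f_3(\phi\vee\phi')f_4(\phi\wedge\phi')$ implies $\int f_1\int f_2\le\int f_3\int f_4$. Apply it to the restrictions of $f$ to these four boxes. The last claim follows from concavity of $\log Z_d$.\qed

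\begin{proposition}\label{one}
Let $\ell>0$ and $\Sigma=\ell|s(i\ell)|$, and let $\Sigma_j$ be the same quantity with $x_j$ omitted. Then $|\Sigma_j-\Sigma|\le1$, and $[-\ell,\ell]$ contains at most $2\Sigma$ points. Under $\P_d$, given the other points and the event $|x_j|\le\ell$, the density of $|x_j|/\ell$ at $\xi\in\,]0,1[$ is at most $\xi^{2\mu}e^{C(\mu+\ell^2+\Sigma_j)}$.
\end{proposition}
{\bf Proof.} The first claim is clear. The second follows from $\ell|\im s(i\ell)|=\sum\ell^2/(x_j^2+\ell^2)$. The other points determine the sign of $x_j$. So the density is proportional to $\xi^{2\mu}e^{-\ell^2\xi^2/2}|Q(\pm\ell\xi)/Q(i\ell)|^\beta$, where $Q(x)=\prod_{l\ne j}(x-x_l)$. By Lemma \ref{poly} this function is at most $\xi^{2\mu}e^{C\Sigma_j}$. By the same lemma and Jensen's inequality, its integral is at least $e^{-2\mu-\ell^2-C\Sigma_j}$.\qed

\section{Statistics of the generalized Gaussian ensemble}
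\subsection{Spectral density and free energy}
Recall that $c=\mu/n$. The energy found in \cite{B} is
$$E^*_{\beta,c}=\frac{3\beta}8+\frac\beta4\log\frac4\beta+c\Big(\frac32+\log\frac4\beta\Big)+\frac{2c^2}\beta\log\frac{4c}\beta-\Big(\frac{2c^2}\beta+c+\frac\beta8\Big)\log\Big(1+\frac{4c}\beta\Big),$$
and direct substitution gives
\begin{equation}\label{PhiE}
\Phi=n\mu\log(2n)-n^2(E^*_{\beta,c}-E^*_{\beta,0}).
\end{equation}
Let $\mathsf K,\mathsf E$ be the complete elliptic integrals, as functions of the modulus. Define
$$k=\sqrt{\frac\beta{\beta+4c}},\quad k'=\sqrt{1-k^2},\quad K=\mathsf K(k),\quad q=e^{-\pi\mathsf K(k')/K},\quad\Theta_n=\sum_{d\in n+2\mathbb Z}q^{\theta d^2/4}.$$
With $\gamma_E$ Euler's constant, define also $\omega=(\theta+\theta^{-1}-3)/12$ and
\begin{align*}
\Omega_\beta&=\theta\Big(\frac1{12}-\zeta'(-1)\Big)-\frac{\log2\pi}4+\frac{\gamma_E}{12\theta}+\sum_{j\ge1}\Big(\log\frac{\Gamma(j\theta)\,e^{j\theta}}{\sqrt{2\pi}\,(j\theta)^{j\theta-1/2}}-\frac1{12j\theta}\Big),\\
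w_{n,d}&=\frac{G_{n_+}G_{n_-}}{G_n}\,2^{(\theta-1)n/2}\,(2\theta n)^{\theta n^2/4}\,e^{-3\theta n^2/8}\,(\theta n/2)^{-\theta d^2/4}.
\end{align*}

\begin{theorem}\label{main}
Fix $\beta>0$. The following hold for every $n\ge1$, with constants independent of $n$ and $\mu$.

{\bf(1)} For every $\mu\ge0$,
$$\frac\e n\le\sup_{t\in\R}\big|\nu_n(]-\infty,t])-\nu_{\beta,c}(]-\infty,t])\big|\le\frac Cn .$$

{\bf(2)} For every $\mu\ge1$,
$$\log\frac{A_n(\mu)}{A_n(0)}=-n^2(E^*_{\beta,c}-E^*_{\beta,0})+\omega\log\frac\mu{\beta+4c}+\log\frac{\Theta_n}{\sqrt{2K/\pi}}+\Omega_\beta+O\Big(\frac1n+\frac1\mu\Big),$$
and the law of the index is within $O(1/n+1/\mu)$, in total variation, of the law $q^{\theta d^2/4}/\Theta_n$ on $n+2\mathbb Z$. For $0\le\mu\le1$ the left side equals $-n^2(E^*_{\beta,c}-E^*_{\beta,0})+O(\mu)$.

{\bf(3)} There are polynomials $P_j(c,\cdot)$, $j\ge1$, depending only on $\beta$ and $c$, with degrees and coefficients bounded uniformly in $c>0$, such that for every $J\ge1$ and every $\mu\ge\mu_J(\beta)$,
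$$\frac{A_n(\mu)}{A_n(0)}=\big(1+O(\mu^{-J})\big)\,\frac{e^{-n^2(E^*_{\beta,c}-E^*_{\beta,0})}\,k'^{2\omega}}{\sqrt{2K/\pi}}\sum_{d\in I_n}w_{n,d}\,q^{\theta d^2/4}\Big(1+\sum_{j=1}^{J-1}\frac{P_j(c,d/K)}{\mu^j}\Big).$$
\end{theorem}

Since $\nu_{\beta,c}$ is continuous in $c$, part (1) contains the convergence proved in \cite{B}. For $\beta=2$ and even $n$, the theta term in (2) vanishes by Jacobi's identity $\sum_jq^{j^2}=\sqrt{2K/\pi}$.

\subsection{Cauchy transform of the eigenvalues}
Put
$$\Lambda=\log\Big(2+\frac n{1+\mu}\Big),\qquad H=\Big(1+\frac{|d|}\Lambda\Big)^2 .$$
For $\mu\ge1$ we have $K\asymp\Lambda$. Below, $p\ge2$ is an even integer and $\eta=\im z>0$.

\begin{lemma}\label{mom}
Let $\bar\tau\in\R$. Suppose that $\tilde y^2=u^2-4\theta n-4\theta\bar\tau/z$ and $\im\tilde y>0$, and put $\tilde m=(u-\tilde y)/(2\theta)$. Then, with $C$ independent of $p$,
$$\|s(z)-\tilde m\|_p\le\frac{2\|\tau-\bar\tau\|_p}{|z|\im\tilde y}+\frac{Cp}\eta\Big(\frac{1+\eta|\im\tilde m|}{\eta\im\tilde y}\Big)^{1/2}.$$
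\end{lemma}

\begin{proposition}\label{local}
For all $n\ge1$, $\mu>0$ and $d\in I_n$ we have $|\E_d\tau|\le CHb$. Moreover, with $C$ independent of $p$,
\begin{align}
\|\delta(z)\|_p&\le\frac{CpH}\eta\Big(1+\frac1{\sqrt{\eta\im y}}\Big),\label{loc1}\\
\|\delta(z)\|_p&\le Cp\Big(\frac{Hb}{r(t)}+\frac1{t\sqrt{r(t)}}\Big)\qquad\text{if }|z-it|\le t/2.\label{loc2}
\end{align}
\end{proposition}

\begin{proposition}\label{deriv}
Let $l\ge0$. If $\mu$ is large enough in terms of $\beta,l,p$, and $H\le\sqrt\mu$, then for all real $t$
$$\|\delta^{(l)}(it)\|_p\le\frac{CHb}{r(t)(a+|t|)^l}.$$
\end{proposition}

\noindent{\bf Proof of Lemma \ref{mom}.} Let $\Delta=s-\tilde m$ and $T=\sum|z-x_j|^{-2}=-\im s/\eta$. Then
$$\mathcal A/z=-(\tilde y-\theta\Delta)\Delta+(\tau-\bar\tau)/z+(\theta-1)s',\qquad\im(\tilde y-\theta\Delta)\ge\tfrac12\im\tilde y+\theta\eta T .$$
Take $F=\bar\Delta|\Delta|^{p-2}$ in Proposition \ref{loop}. We have $|s'|\le T$. Since $|x/(z-x)|\le|z|/\eta$ for real $x$, we also have $|D_zF|\le p|z|T|\Delta|^{p-2}/\eta$. Taking imaginary parts gives
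$$\frac{\im\tilde y}2\|\Delta\|_p^p\le\frac{\|\tau-\bar\tau\|_p}{|z|}\|\Delta\|_p^{p-1}+\E_d\Big[\frac T\eta|\Delta|^{p-2}\big(p+|\theta-1|\eta|\Delta|-\theta\eta^2|\Delta|^2\big)\Big].$$
The last parenthesis is at most $Cp$. It is negative unless $\eta|\Delta|\le Cp$, and in that case $\eta^2T\le Cp+\eta|\im\tilde m|$. So the expectation is at most $Cp^2\eta^{-3}(1+\eta|\im\tilde m|)\|\Delta\|_p^{p-2}$. Solving the resulting quadratic inequality proves the lemma.\qed

\noindent{\bf Proof of Proposition \ref{local}.} Put $\bar\tau=\E_d\tau=Rb$. Changing $d$ to $-d$ changes the sign of $R$, so we may assume $R\ge1$. Let
$$S(t)=-\re s(it)=\sum_j\frac{x_j}{x_j^2+t^2},\qquad\text{so that}\qquad\int_0^\infty S(t)\,dt=\frac\pi2d .$$
Apply Lemma \ref{mom} at $z=it$ with $p=2$. Writing $t\tilde y=Y_1+iY_2$ with $Y_2>0$, we have $Y_2^2-Y_1^2=r^2$ and $Y_1Y_2=2\theta\bar\tau t$. Hence
$$0<Y_1\le\sqrt{2\theta\bar\tau t},\qquad r\le Y_2\le r+Y_1^2/Y_2\le r+Y_1,$$
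$$-\re\tilde m=\frac{\bar\tau}{Y_2}=\frac{Y_1}{2\theta t},\qquad t|\im\tilde m|\le\frac{2nt^2}r+\frac{Y_1^2}{2\theta Y_2}.$$
With \eqref{BL} and $n\le Cb^2$, the lemma gives, for some $C_0\ge1$,
\begin{equation}\label{shift}
\|s(it)-\tilde m\|_2\le C_0\Big(\frac br+\frac1{t\sqrt r}+\frac{\bar\tau}{Y_2^2}\Big).
\end{equation}
Let $t_0=2C_0/b$. For $t\ge t_0$ we have $Y_2\ge bt\ge2C_0$, so
$$\E_dS(t)\ge\frac{\bar\tau}{2Y_2}-\frac{Cb}r-\frac C{t\sqrt{bt}} .$$
On $[t_0,\infty[$ we have $r\asymp(t+a+1/b)(t+b)$, and $b/(a+1/b)=b^2/(1+2\mu)$. Therefore $\int_{t_0}^\infty b\,dt/r\asymp\Lambda$.

For $t\le t_0$ we use $|S(t)-S(t_0)|\le\sum_j\frac{|x_j|}{x_j^2+t^2}\frac{t_0^2}{x_j^2+t_0^2}$. It gives $|\int_0^{t_0}S|\le Ct_0|s(it_0)|$. By \eqref{shift} this has mean at most $C(1+Y_1(t_0))\le C\sqrt R$. Altogether,
$$\int_{t_0}^\infty\frac{\bar\tau\,dt}{Y_2}\le\pi|d|+C\Lambda+C\sqrt R .$$
We bound the left side below in two ways. For $t\ge t_0$ we have $Y_2\le r+C\sqrt{Rbt}\le C\sqrt R\,r$, so the integral is at least $\e\sqrt R\,\Lambda$. For $t\ge\max(t_0,bR^{1/3})\asymp bR^{1/3}$ we have $Y_2\le Ct^2$, so it is also at least $\e R^{2/3}$. The second bound absorbs the term $C\sqrt R$, up to a constant. We conclude that $\sqrt R\le C(1+|d|/\Lambda)$, as claimed.

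By \eqref{BL} we now have $\|\tau\|_p\le CpHb$. Apply Lemma \ref{mom} with $\bar\tau=0$. Lemma \ref{pot}(i) gives $|z|\im y\ge b\eta$ and $|\im m|\le C\im y$, whence \eqref{loc1}. The bound \eqref{loc2} follows from \eqref{axis} and Harnack's inequality.\qed

\noindent{\bf Proof of Proposition \ref{deriv}.}

{\bf Step (1): points in the gap.} Let $\Xi=a|\delta(ia)|$. By \eqref{loc1}, $\E_de^{\e\Xi/\sqrt\mu}\le2$. Apply Proposition \ref{one} with $\ell=a$, noting that $a^2\le2\mu$ and $a|m(ia)|\le C\mu$. The number $N$ of points in $[-a,a]$ is at most $C(\mu+\Xi)$. The conditional density of $\xi_j=|x_j|/a$ is at most $(b_j\xi)^{2\mu}$, where $b_j$ depends only on the other points and $1\le b_j\le e^{C_1(1+\Xi/\mu)}$.

Put $\e_1=\frac12e^{-2C_1}$, and let $1\le L\le2\mu$. The conditional mean of $\xi_j^{-L}1_{\xi_j\le\e_1}$ is always at most $2b_j^L$. If $b_j\le1/(2\e_1)$, it is at most $\e_1^{-L}4^{-\mu}$. The opposite case forces $\Xi>\mu$. Let $U_L=\sum_{\xi_j\le\e_1}\xi_j^{-L}$. Then $U_L^p\le N^{p-1}U_{Lp}$, and on the event $|x_j|\le a$ the other points determine $N$. For fixed $L,p$ and large $\mu$ we obtain
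\begin{equation}\label{gap}
\E_dU_L^p\le C\,\E_d\big[(\mu+\Xi)^p\big(4^{-\mu}+e^{C_1Lp\,\Xi/\mu}1_{\Xi>\mu}\big)\big]\le C .
\end{equation}

{\bf Step (2): $|t|\le\e_1a/4$.} Let $\delta_0(z)=\sum_{\xi_j\le\e_1}(z-x_j)^{-1}$. By \eqref{gap}, $\|\delta_0^{(l)}(it)\|_p\le Ca^{-l-1}$. The function $\delta-\delta_0$ is holomorphic in $|z|<\e_1a$.

On the circle $z=\frac12\e_1ae^{i\phi}$, $0<\phi<\pi$, Lemma \ref{pot}(i) gives $\eta\im y\ge2\mu\sin^2\phi$, and $|\delta_0|\le U_1/\eta$. So \eqref{loc1} gives $\|\delta-\delta_0\|_p\le CH/(a\sin^2\phi)$. The lower half of the circle follows by conjugation. Multiply $\delta-\delta_0$ by $(1-4z^2/(\e_1a)^2)^2$, which has modulus $4\sin^2\phi$ on the circle. Cauchy's formula and Minkowski's inequality then give $\|(\delta-\delta_0)^{(l)}(it)\|_p\le CHa^{-l-1}$. This suffices, because $b/r(t)\asymp1/a$ here.

{\bf Step (3): $|t|\ge\e_1a/4$.} By conjugation take $t>0$. Since $bt\ge\e$ and $b\ge\e$, we have $r(t)\le Ct(t+b)\le Cb^2t^2$. So the right side of \eqref{loc2} is at most $CHb/r(t)$, and Cauchy's formula finishes the proof.\qed

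\subsection{Free energy at fixed index}
Define
$$Z_d^\circ=Z(0)\,w_{n,d}\,e^{\Phi}\,k'^{2\omega}\,(2K/\pi)^{-1/2}\,q^{\theta d^2/4}.$$

\begin{proposition}\label{small}
Fix $\mu_*>0$. For $0<\mu\le\mu_*$ and $d\in I_n$ we have $|\partial_\mu\log Z_d-\partial_\mu\Phi|\le CH^2$, where $C$ depends on $\beta$ and $\mu_*$.
\end{proposition}

\begin{proposition}\label{large}
There are polynomials $P_j$, with the properties listed in Theorem \ref{main}(3), such that for each $J\ge1$ and some $L=L(J)$,
$$Z_d=Z_d^\circ\Big(1+\sum_{j=1}^{J-1}\frac{P_j(c,d/K)}{\mu^j}+O\big(\mu^{-J}H^L\big)\Big),$$
uniformly for $n\ge1$, $\mu\ge\mu_J$ and $d\in I_n$ with $|d|\le K\log^2\mu$.
\end{proposition}

Both proofs start from $\partial_\mu\log Z_d=\E_d\sum\log x_j^2$. By Lemma \ref{pot}(iii) this can be written
\begin{equation}\label{dmu}
\partial_\mu\log Z_d-\partial_\mu\Phi=2\int_0^\infty\im\E_d\delta(it)\,dt .
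\end{equation}

\noindent{\bf Proof of Proposition \ref{small}.} Proposition \ref{loop} with $F=1$ reads
\begin{equation}\label{first}
\E_d\delta=\frac{\E_d\tau}{zy}+\frac{\theta\E_d\delta^2+(\theta-1)\E_d\delta'}y+(\theta-1)\frac{m'}y .
\end{equation}
Let $\ell=1/b$ and $z=it$, $t\ge\ell$. The first term on the right is real. By \eqref{loc1}, Cauchy's formula and $|y|\ge b$, the second is $O(H^2/(bt^2))$. The third has a bounded primitive, by \eqref{prim} and $0<u/y\le1$. So the range $t\ge\ell$ contributes $O(H^2)$ to \eqref{dmu}.

Next, $\int_0^\ell|m(it)|\,dt\le2n/b^2\le C$. With $\Sigma=\ell|s(i\ell)|$ we have $\|\Sigma\|_2\le CH$ and
$$\int_0^\ell|\im s(it)|\,dt=\frac12\sum_j\log\Big(1+\frac{\ell^2}{x_j^2}\Big)\le\Sigma+\sum_j\log_+\frac\ell{|x_j|}.$$
If a variable $\xi\in\,]0,1[$ has density at most $e^B$, then $\E\log(1/\xi)\le B+1$. By Proposition \ref{one}, the last sum therefore has mean at most $C\E_d(1+\Sigma)^2\le CH^2$.\qed

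\noindent{\bf Proof of Proposition \ref{large}.} In Steps (1)--(3) we assume that $\mu$ is large and $H\le\sqrt\mu$.

{\bf Step (1): a closed recursion.} Put
$$\hbar=\frac1{2\mu},\qquad\kappa=\frac ab,\qquad\rho(t)=\sqrt{(1+t^2)(1+\kappa^2t^2)},\qquad X(t)=a\rho(t)\,\delta(iat).$$
Here $k=\frac{1-\kappa}{1+\kappa}$, so $\kappa$ depends only on $c$ and $\beta$. At $z=iat$ we have $zm=\frac\mu\theta(\rho-1-\kappa t^2)$, and the definition of $\mathcal A$ becomes
\begin{equation}\label{X}
X=g-\frac\tau b+\frac{\mathcal A}b-\hbar\mathcal N,\qquad g=(1-\theta)\frac{zm'(z)}b,\qquad\mathcal N=\frac{i\theta tX^2}{\rho^2}+(\theta-1)t\Big(\frac X\rho\Big)'.
\end{equation}
Let $f[t,t']$ and $f[t,t',t']$ denote divided differences. The quantity $D_zs(z')$ is the divided difference of $z\mapsto zs(z)$ at $z,z',z'$. Consequently
\begin{equation}\label{DX}
-\frac1bD_{iat}X(t')=B(t,t')+\hbar\rho(t')\Big(\frac{itX}\rho\Big)[t,t',t'],\qquad B(t,t')=\frac{\rho(t')}{2\theta}\big(\rho[t,t',t']-\kappa\big).
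\end{equation}
Let $\langle f\rangle$ be the mean of $f$ for the probability on $\R$ proportional to $dt/\rho$, and let $\Pi f=f-\langle f\rangle$, acting in the variable $t$. With $\kappa'=\sqrt{1-\kappa^2}$, Landen's transformation \cite[\S19.8]{DLMF} gives $\int_\R dt/\rho=2\mathsf K(\kappa')=4K/(1+\kappa)$. Since $\int_\R\delta(it)\,dt=-\pi d$, we get the exact constraint
$$\langle X\rangle=-\hat d,\qquad\hat d=\frac{\pi(1+\kappa)}4\,\frac dK .$$

Let $M_0=1$ and $M_l(\mathbf t)=\E_d[X(t_1)\cdots X(t_l)]$. Multiply \eqref{X} by $X(t_1)\cdots X(t_l)$, use Proposition \ref{loop} and \eqref{DX}, and apply $\Pi$. This removes $\tau$. As $g$ is odd, we find
\begin{equation}\label{rec}
M_{l+1}(t,\mathbf t)=(g(t)-\hat d)M_l(\mathbf t)+\sum_{j=1}^l(\Pi B)(t,t_j)M_{l-1}(\mathbf t^j)+\hbar\,\Pi\mathcal R_l,
\end{equation}
where $\mathbf t^j$ is $\mathbf t$ without $t_j$, and
$$\mathcal R_l=\sum_{j=1}^l\rho(t_j)f_j[t,t_j,t_j]-\frac{i\theta t}{\rho(t)^2}M_{l+2}(t,t,\mathbf t)-(\theta-1)t\,\partial_t\frac{M_{l+1}(t,\mathbf t)}{\rho(t)},\qquad f_j(v)=\frac{iv}{\rho(v)}M_l(v,\mathbf t^j).$$
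By \eqref{gap} and dominated convergence, $M_l$ has any prescribed number of continuous derivatives on $\R^l$ once $\mu$ is large. So \eqref{rec} remains true when some arguments vanish.

{\bf Step (2): uniform expansion of the moments.} For a function of several real variables let
$$|f|_L=\max_{|\mathbf j|\le L}\ \sup_{\mathbf t}\ |\partial^{\mathbf j}f(\mathbf t)|\prod_l(1+|t_l|)^{j_l}.$$
All bounds in this step are uniform in $\kappa\in\,]0,1[$. We have
$$\sqrt{1+t^2}\le\rho\le1+t^2,\qquad|\rho^{(j)}|\le C\rho\,(1+|t|)^{-j}.$$
Hence $1/\rho$ and $t/\rho$ are bounded in each norm. Proposition \ref{deriv} and H\"older's inequality give $|M_l|_L\le CH^l$ for large $\mu$.

The functions $g$ and $B$ are also bounded in each norm. Indeed, with $z=iat$ and $z'=iat'$,
$$g=(\theta-1)\frac zb\int\frac{\sigma(dx)}{(z-x)^2},\qquad B=-\frac ab\rho(t')\int\frac x{z-x}\,\frac{\sigma(dx)}{(z'-x)^2}.$$
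On the support of $\sigma$ we have $|z-x|\ge\max(|x|,a\sqrt{1+t^2})$, and \eqref{axis} gives $\int|z-x|^{-2}\sigma(dx)\le Cb/(a\rho(t))$. Differentiating under the integrals proves the claim.

Next,
$$\big|\partial_t^j\partial_{t'}^lf[t,t',t']\big|\le C|f|_{j+l+2}\,(1+|t|)^{-j}(1+|t'|)^{-l-2}.$$
If $|t-t'|\le\frac12(1+|t'|)$, this follows from $f[t,t',t']=\int_0^1(1-v)f''(t'+v(t-t'))\,dv$. Otherwise $|t-t'|\asymp1+|t|+|t'|$, and we differentiate $\frac{f(t)-f(t')}{(t-t')^2}-\frac{f'(t')}{t-t'}$. The same estimate holds with extra variables as parameters. The operator $\Pi$ is bounded in each norm, being the identity minus an average. Thus $\Pi\mathcal R_l$ is a linear function of $(M_l,M_{l+1},M_{l+2})$, depending only on $\beta$ and $\kappa$, and bounded from $|\cdot|_{L+2}$ to $|\cdot|_L$.

Substitute formal series $M_l=\sum_j\hbar^jM_{l,j}$ in \eqref{rec}. This determines $M_{l,j}$ by induction on $j$ and, for fixed $j$, on $l$. Each $M_{l,j}$ is a polynomial in $\hat d$ whose coefficients depend only on $\beta,\kappa$ and are bounded in each norm. We claim that for all $J,l,L$ there is $L'$ such that, for large $\mu$,
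\begin{equation}\label{exp}
\Big|M_l-\sum_{j<J}\hbar^jM_{l,j}\Big|_L\le C\hbar^JH^{L'} .
\end{equation}
For $J=0$ this is the bound on $M_l$ above. If it holds for $J$ and all $l,L$, then the term $\hbar\Pi\mathcal R_l$ is known with error $O(\hbar^{J+1}H^{L'})$. Then \eqref{rec} gives the claim for $J+1$, by induction on $l$. In particular,
$$M_{1,0}=g-\hat d,\qquad M_{2,0}(t,t)=(g(t)-\hat d)^2+(\Pi B)(t,t).$$

{\bf Step (3): the first coefficient.} Let $\alpha=\arctan t-\arctan\kappa t$ and $V=(1-\kappa t^2)/\rho$. Then
$$\cos\alpha=\frac{1+\kappa t^2}\rho=\frac uy,\qquad\sin\alpha=\frac{(1-\kappa)t}\rho,\qquad\alpha'=\frac{(1-\kappa)V}\rho .$$
By \eqref{prim}, $g=i\frac{\theta-1}{2\theta}\rho\chi$, where $\chi=-(\log(1+\cos\alpha))'=\alpha'\tan\frac\alpha2$. Note that $\int_0^\infty\chi=0$. Since $\E_d\mathcal A=0$ and $\tau$ is real, \eqref{dmu} and \eqref{X} give
\begin{equation}\label{dmu2}
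\partial_\mu\log Z_d-\partial_\mu\Phi=-\frac1\mu\int_0^\infty\Big(\frac{\theta t}{\rho^3}\re M_2(t,t)+(\theta-1)\frac t\rho\Big(\frac{\im M_1}\rho\Big)'\Big)dt .
\end{equation}
The integral is a linear functional of $(M_1,M_2)$, bounded by $C(|M_1|_1+|M_2|_0)$. So \eqref{exp} expands it to all orders. Its leading term is
$$\mathcal I=\theta\int_0^\infty\frac t{\rho^3}\big(\hat d^2+(\Pi B)(t,t)\big)dt+\frac{(\theta-1)^2}{4\theta}\int_0^\infty\frac t\rho(2\chi'-\chi^2)\,dt .$$
We have $V'=-(1+\kappa)^2t(1+\kappa t^2)/\rho^3$, and $V$ decreases from $1$ to $-1$. The substitution $t\mapsto1/(\kappa t)$ changes the sign of $V$ and exchanges $t\,dt/\rho^3$ with $\kappa t^3dt/\rho^3$. Hence
\begin{equation}\label{V}
\int_0^\infty\frac{tV^{2j}}{\rho^3}\,dt=\frac1{(2j+1)(1+\kappa)^2}.
\end{equation}
An integration by parts now gives
$$\int_0^\infty\frac t\rho(2\chi'-\chi^2)\,dt=-\frac1{1-\kappa}\int_0^\infty\alpha'^2\sin\alpha\,dt=-\frac{k^2}3 .$$

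To compute $\Pi B$ we use the identity
$$\frac{\rho(t')\rho[t,t',t']}{\rho(t)}=\partial_t\big(\rho[t,t']-\kappa t\big)+\frac{\kappa^2t'^2+\kappa(\rho(t)-\kappa t^2)}{\rho(t)} .$$
It is a rearrangement of $Q(t)-Q(t')-\frac12(t-t')(Q'(t)+Q'(t'))=-\kappa^2(t-t')^3(t+t')$ for the quartic $Q=\rho^2$. The function $\rho[t,t']-\kappa t$ has the same limit at $t=\pm\infty$. Therefore
$$\rho(t')\langle\rho[\cdot,t',t']\rangle=\kappa^2t'^2+\gamma,\qquad\gamma=\kappa\langle\rho-\kappa t^2\rangle=\frac{\mathsf E(\kappa')}{\mathsf K(\kappa')} .$$
For the last equality, integrate $\big(t\rho/(1+t^2)\big)'=\kappa^2t^2/\rho+\rho/(1+t^2)^2$ and put $t=\tan\phi$. It follows that
$$2\theta(\Pi B)(t,t)=\tfrac12\rho\rho''-\kappa^2t^2-\gamma=\tfrac12(1-\kappa)^2V^2+\kappa-\gamma .$$
With \eqref{V} we obtain
$$-\mathcal I=\omega k^2-\frac{\kappa-\gamma}{2(1+\kappa)^2}-\frac{\theta\pi^2d^2}{16K^2}.$$
At fixed $n$ we have $\mu\partial_\mu k=-kk'^2/2$ and $\mu\partial_\mu\kappa=\kappa k$. Use $K=\frac{1+\kappa}2\mathsf K(\kappa')$ and the classical formulas \cite[Chapter 19]{DLMF}
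$$\frac{d\,\mathsf K(\kappa')}{d\kappa}=-\frac{\mathsf E(\kappa')-\kappa^2\mathsf K(\kappa')}{\kappa(1-\kappa^2)},\qquad\frac{d\log q}{dk}=\frac{\pi^2}{2kk'^2K^2}.$$
They give
$$\mu\partial_\mu\log k'^2=k^2,\qquad\mu\partial_\mu\log K=\frac{\kappa-\gamma}{(1+\kappa)^2},\qquad\mu\partial_\mu\log q=-\frac{\pi^2}{4K^2}.$$
So $-\mathcal I/\mu=\partial_\mu\log Z_d^\circ-\partial_\mu\Phi$. We have proved that, for large $\mu$ and $H\le\sqrt\mu$,
\begin{equation}\label{dexp}
\partial_\mu\log\frac{Z_d}{Z_d^\circ}=\sum_{j=2}^J\frac{e_j(c,d/K)}{\mu^j}+O\big(\mu^{-J-1}H^L\big),
\end{equation}
where the $e_j$ are polynomials in $d/K$ with coefficients that are bounded and continuous in $c$.

{\bf Step (4): integration from $\mu=\infty$.} Fix $n,d$ and let $\mu\to\infty$. Substitute $x_j=\pm\sqrt{2\mu}+v_j/\sqrt2$. Laplace's method and Mehta's integral give
$$Z_d\sim n!\,G_{n_+}G_{n_-}(2\mu/e)^{n\mu}\,2^{(\theta-1)n/2}(4\mu)^{\theta n^2/4}(16\mu)^{-\theta d^2/4}.$$
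On the other hand $k'\to1$, $K\to\pi/2$, $q\sim\theta n/(32\mu)$ and
$$e^\Phi\sim(2\mu/e)^{n\mu}\Big(\frac{2\mu}{\theta n}\Big)^{\theta n^2/4}e^{3\theta n^2/8}.$$
Hence $Z_d/Z_d^\circ\to1$.

Now let $\mu$ be large and $|d|\le K\log^2\mu$. For $v\ge1$ let $K_v,H_v$ be the values of $K,H$ at $v\mu$. The ratio $K/K_v$ depends only on $\beta,c,v$. It is at most $C(1+\log v)$, because $K\asymp\Lambda$. So $H_v\le C(1+\log v)^2H\le\sqrt{v\mu}$, and we may integrate \eqref{dexp} over $[\mu,\infty[$:
$$\log\frac{Z_d}{Z_d^\circ}=-\sum_{j=1}^{J-1}\mu^{-j}\int_1^\infty e_{j+1}\Big(vc,\frac K{K_v}\frac dK\Big)\frac{dv}{v^{j+1}}+O\big(\mu^{-J}H^L\big).$$
Each integral is a polynomial in $d/K$ whose coefficients are bounded functions of $c$. Since $H\le C\log^4\mu$, exponentiating gives the proposition.\qed

\section{Proof of Theorem \ref{main}}
In this section $\E$ is the expectation for the unconditioned ensemble, and $H$ is regarded as a function of the random index.

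\medskip\noindent{\bf Step (1): the weights.} Stirling's formula and Euler--Maclaurin summation give, for $l\ge1$ and some constant $C_\beta$,
$$\log G_l=\frac{h(\theta l)}\theta+\frac{\theta-1}2\,l\log l+C_\beta l+\omega\log l+\Omega_\beta+O(1/l).$$
Let $v_d=w_{n,d}\,e^{-\Omega_\beta}(n/4)^{-\omega}$ for $d\in I_n$, and $v_d=0$ for $|d|>n$. Since $h''=\log$, for $d\in I_n$ we get
$$\log v_d=\frac1\theta\int_0^{\theta|d|/2}\Big(\frac{\theta|d|}2-x\Big)\log\Big(1-\frac{4x^2}{\theta^2n^2}\Big)dx+O\Big(\frac{1+d^2}n\Big).$$
The integral is nonpositive and is $O(d^4/n^2)$. Considering $d^2\le n$ and $d^2>n$ separately, we find for all $d\in n+2\mathbb Z$
\begin{equation}\label{vd}
v_{d_0}\asymp1,\qquad v_d\le Ce^{Cd^2/n},\qquad|v_d-1|\le C\,\frac{1+d^2}n\,e^{Cd^2/n}.
\end{equation}
Put $\varpi=\frac\theta4\log\frac1q$, so that $\varpi\ge\e/K$. For $\mu\ge1$ we have $K\le C\log(2+n)$, and for fixed $n$ we have $q\to0$ as $\mu\to\infty$. So $n\varpi\to\infty$ as $\mu\to\infty$, uniformly in $n$. For large $\mu$ we may therefore replace $e^{Cd^2/n}$ in \eqref{vd} by $Ce^{\varpi(d^2-d_0^2)/2}$. Comparing Gaussian sums with integrals, we obtain
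\begin{equation}\label{gauss}
Z_d^\circ\le CZ_{d_0}^\circ e^{-\e d^2/K},\qquad\sum_{d\in n+2\mathbb Z}|v_d-1|\,q^{\theta d^2/4}\le\frac{CK}n\,\Theta_n .
\end{equation}
Note that $K/n\le C(1/n+1/\mu)$.

\medskip\noindent{\bf Step (2): large $\mu$.} Proposition \ref{large} with $J=1$ gives $Z_d\asymp Z_d^\circ$ for $|d|\le K\log^2\mu$. Let $D$ be the largest element of $I_n$ in this range. If $D<n$, then $D\ge K\log^2\mu-2$. For large $\mu$, \eqref{gauss} then gives $Z_D\le e^{-\e D}Z_{d_0}$. By Proposition \ref{lc} and \eqref{gauss}, in all cases
$$Z_d+Z_d^\circ\le CZ_{d_0}^\circ e^{-\e|d|}\qquad(|d|\ge K).$$
Thus every moment of $H$ is bounded, both for the weights $Z_d$ and for the weights $Z_d^\circ$, after normalization. The terms with $|d|>K\log^2\mu$, even when multiplied by a power of $H$, have relative size $O(\mu^{-J})$ for each $J$. Summing Proposition \ref{large} over $d$ and using \eqref{PhiE} proves part (3).

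For $J=1$ the same argument gives $\sum|Z_d-Z_d^\circ|\le C\mu^{-1}\sum Z_d^\circ$. Together with \eqref{gauss}, this proves the total variation bound of part (2) for large $\mu$. It remains to observe that
$$\log\Big(\Theta_n^{-1}\sum_dv_dq^{\theta d^2/4}\Big)=O(K/n).$$
If $K/n$ is small, this follows from \eqref{gauss}. Otherwise $n$ and $K$ are bounded, and the sum and $\Theta_n$ are both of order $q^{\theta d_0^2/4}$. Since $nk'^2/4=\mu/(\beta+4c)$, the formula of part (2) holds for $\mu\ge\mu_*$, where $\mu_*=\mu_*(\beta)$ is a large constant.

\medskip\noindent{\bf Step (3): $0<\mu\le\mu_*$.} Let $K_*$ be the value of $K$ at $\mu_*$. In this range $\Lambda\asymp\log(2+n)\asymp K_*$. Let $n$ be large, and let $D$ be the largest element of $I_n$ not exceeding $K_*$. By Proposition \ref{small}, $\log(Z_D/Z_{d_0})$ varies by $O(1)$ on $]0,\mu_*]$. At $\mu_*$ it is at most $C-\e D$, by Step (2) and \eqref{gauss}. For large $n$, Proposition \ref{lc} therefore gives $Z_d\le e^{-\e|d|}Z_{d_0}$ for $|d|\ge D$, throughout $]0,\mu_*]$. For bounded $n$, $H$ is bounded. With Step (2) we conclude that
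\begin{equation}\label{H}
\E H^2\le C\qquad\text{for all }n\ge1,\ \mu>0.
\end{equation}
Averaging Proposition \ref{small} over $d$ and integrating from $0$ gives $\log(Z(\mu)/Z(0))=\Phi+O(\mu)$ for $\mu\le\mu_*$. For $1\le\mu\le\mu_*$ the other terms in part (2) are bounded. Indeed $\mu/(\beta+4c)\asymp1$, and $\varpi\asymp1/K$ gives $\Theta_n\asymp\sqrt K$. The total variation bound is trivial in this range. Part (2) is proved.

\medskip\noindent{\bf Step (4): the upper bound in part (1).} Both $\nu_n$ and $\nu_{\beta,c}$ are continuous in total variation at $\mu=0$, so we may assume $\mu>0$. By \eqref{loc1}, \eqref{H} and the Harnack and Cauchy inequalities,
\begin{equation}\label{full}
\E|\delta(z)|^2+|\E\delta'(z)|\le C/\eta^2\qquad\text{whenever }\eta\im y\ge\e .
\end{equation}
Let $\Delta(x)=\E\#\{j:x_j>x\}-\sigma(]x,\infty[)$. We must show that $\sup|\Delta|\asymp1$. The function $\Delta$ is odd, vanishes at $0$ and at infinity, and is monotone off the support of $\sigma$. For the upper bound it is thus enough to treat $a\le x\le b$.

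If $x\le\ell=1/b$, then $|\Delta(x)|\le2\ell\,\E|s(i\ell)|+2\ell|m(i\ell)|\le C$, by \eqref{full} and \eqref{axis}.

Let $x>1/b$. By Lemma \ref{pot}(ii), along the arc $z=xe^{i\phi}$, $0\le\phi\le\pi/2$, the quantity $\eta|y|$ increases from $0$ to $r(x)>1$. Let $z_0=xe^{i\phi_0}$ be the point where it equals $1$, and let $\eta_0=\im z_0$. Then \eqref{full} holds on the arc from $z_0$ to $ix$. With arguments taken in $[0,\pi]$, put
$$\Psi(z)=\sum_j\arg(z-x_j)-\int\arg(z-\xi)\,\sigma(d\xi).$$
We have $\E\Psi(x)=\pi\Delta(x)$, and $\E\Psi(ix)=0$ by symmetry.

For real $\xi\ne x$ and $w=(z_0-x)/(z_0-\xi)$,
$$\arg(z_0-\xi)-\arg(x-\xi)=-\operatorname{Arg}(1-w)=\im w+O(|w|^2),$$
uniformly in $w$. Since $|z_0-x|\le2\eta_0$, it follows that
$$|\Psi(z_0)-\Psi(x)|\le C\eta_0\big(|\delta(z_0)|+|\im m(z_0)|\big).$$
This has bounded mean, by \eqref{full} and Lemma \ref{pot}(i).

It remains to bound $\E\Psi(ix)-\E\Psi(z_0)=\im\int_{z_0}^{ix}\E\delta\,dz$. Average \eqref{first} over $d$. Its first term disappears, because $\E\tau=0$. By \eqref{full}, the second contributes at most
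$$\frac C{|y(z_0)|}\int_{\phi_0}^{\pi/2}\frac{d\phi}{x\sin^2\phi}\le\frac C{\eta_0|y(z_0)|}=C .$$
The third contributes a bounded imaginary part, by \eqref{prim}, since $u+y$ and $y$ lie in the upper half-plane. Hence $|\Delta|\le C$.

\medskip\noindent{\bf Step (5): the lower bound in part (1).} Let $\ell=\min\big(\frac12(b-a),(b-a)^{-1/3}\big)$ and $z=b+i\ell$. Then $\ell\le1$ and $\ell\asymp(b-a)^{-1/3}$. The formulas for $\sigma$ and $y$ give
$$\sigma([b-\ell,b])\ge\e_2,\qquad\ell|y(z)|\le C,\qquad\ell\im y(z)\ge2\theta\ell|\im m(z)|\ge\theta\e_2,$$
where $\e_2>0$ depends only on $\beta$. Put $W=\ell|u(z)-\beta s(z)|=\ell|y(z)-\beta\delta(z)|$. By \eqref{full}, $\E W^2\le C$. The number $N$ of points in $[b-\ell,b+\ell]$ satisfies $N\le2\ell|\im s(z)|\le W/\theta$.

Condition on all the points except $x_j$, and on $|x_j-b|\le\ell$. The potential $x^2/2-2\mu\log x$ has derivative $u$, and its second derivative is at most $5$ on this interval. By Lemma \ref{poly}, the density of $(x_j-b)/\ell$ is proportional to $e^\psi$, where $\sup|\psi_+|+\int_{-1}^1|\psi|\le C(1+W)$. The position of $x_j$ affects $W$ by at most $2\beta$, so this holds for every such position. By Jensen's inequality, the conditional probability that $x_j>b$ is at least $e^{-C(1+W)}$. Summing over $j$,
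$$\Delta(b)\ge\E\big[Ne^{-C(1+W)}\big].$$
If $\E N\le\e_2/2$, then $|\Delta(b-\ell)-\Delta(b+\ell)|\ge\e_2/2$. Otherwise choose a constant $C_2$ with $\E[N1_{W>C_2}]\le\E W^2/(\theta C_2)\le\e_2/4$. Then $\Delta(b)\ge\frac14\e_2e^{-C(1+C_2)}$. In both cases $\sup|\Delta|\ge\e$, and the theorem is proved.\qed

\end{document}
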